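# Two adaptive protocols for weak output synchronization admit no convergence rate for almost every exponentially unstable agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoorvogel, Saberi, Liu and Wen recently gave two adaptive protocols, one non-collaborative and one collaborative, under which the signals exchanged over any network of identical linear agents tend to zero. This paper studies how fast they do so. Each protocol has an associated matrix pencil $A-\mu GK$. If no $\mu$ in the open right half plane produces an eigenvalue on the imaginary axis, then convergence from positive initial gains is exponential on every network. If some such $\mu$ produces exactly one, we construct a fixed directed network with a spanning tree on which there is no rate at all: for every positive function $\phi(t)\to0$, the exchanged signals of some solution tend to zero but are not $O(\phi)$. The two cases cover almost every agent model. The second contains almost every exponentially unstable agent, as well as both numerical examples for which the protocols were originally demonstrated. The slow solutions start from specially chosen initial conditions, arbitrarily close to a synchronized equilibrium.

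## 1. Introduction

A protocol for a multi-agent system (MAS) is scale-free if its design uses only the agent model. Adaptive gains are a standard way to avoid knowledge of the network, see for instance [3]. In [1], each agent integrates a squared local error to obtain its gain. It is shown there that the gains stay bounded and that all exchanged signals vanish asymptotically, whatever the graph and wherever the poles of the agent lie. Related designs with disturbances appear in [2].

No rate of convergence is given in [1]. A rate that is uniform over graphs cannot be expected, nor one that is uniform over initial conditions, since a solution can linger near a saddle. But once the agent and the graph are fixed, the closed loop is a single quadratic differential equation. One might then expect each solution to obey an exponential, algebraic or at least logarithmic bound, with a constant depending on that solution.

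We obtain three results.

- Under a one-eigenvalue condition on the agent model, there is a fixed network on which no such bound holds, however slowly it decays (Theorem 1). The same is true for the convergence of the gains.
- If constant gains already work on all graphs, then the adaptive protocols converge exponentially on all graphs from positive initial gains (Theorem 2).
- Almost every agent falls under one of these cases, and almost every exponentially unstable agent falls under the first (Theorem 3).

Earlier work on rates in adaptive control addresses other questions. Jenkins et al. [4] show that model reference schemes can lack exponential stability in the large, which concerns uniformity over initial conditions. Ilchmann and Logemann [5] obtain exponential decay for a single plant with a different controller. Townley [6] proves that certain switching controllers generically have stabilizing limit gains. Bursting in adaptive loops is described by Anderson [7]. We know of no earlier published proof that individual solutions of a fixed adaptive network can be slower than any prescribed function.

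Our proof borrows several ideas. The two local behaviors we use are the elliptic and hyperbolic cases of Hopf bifurcation without parameters, due to Fiedler, Liebscher and Alexander [8]. We glue orbits in the manner of Lin [9], and follow an infinite chain by Arnold's nested neighborhood argument [10]. Signs are removed by the double cover used in [11].

The construction combines these as follows. A symmetric subnetwork supports an infinite chain of ever smaller bursts. Other subnetworks emit decaying oscillations whose phases, at any sufficiently late time, can be set by an arbitrarily small change of initial condition. These oscillations allow us to postpone each burst as long as we like.

### Preliminaries

A weighted directed graph on $N$ nodes has Laplacian $L=[\ell_{ij}]$. Its zero eigenvalue is semisimple and its other eigenvalues have positive real part. We write ${}^{\mathsf T}$ for transposition without conjugation and $\mathbf 1$ for a vector of ones. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. The $L_2$ norm and inner product are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and $H^1$ is the space of $L_2$ functions with derivative in $L_2$. The standard results that we need are stated in the Appendix.

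## 2. Rates of weak synchronization of MAS

Consider the agents and measurements
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad \zeta_i=\sum_{j=1}^N\ell_{ij}y_j,\qquad x_i\in\mathbb R^n .$$
We recall the two designs of [1].

> **Protocol 1 (non-collaborative).** The agent is stabilizable, detectable, left-invertible, minimum-phase and of relative degree one. Use coordinates in which $B=\binom{0}{B_2}$ with $B_2$ invertible and $C=\operatorname{diag}(C_1,I)$, and partition $A$ and $\zeta_i$ accordingly. Let $A_{11}+H_1C_1$ be Hurwitz and let $P>0$ solve $A^{\mathsf T}P+PA-PBB^{\mathsf T}P+I=0$. Set
> $$\dot{\hat\xi}_{1i}=A_{11}\hat\xi_{1i}+A_{12}\zeta_{2i}+H_1(C_1\hat\xi_{1i}-\zeta_{1i}),\qquad \hat\xi_i=(\hat\xi_{1i},\zeta_{2i}),$$
> $$\dot\rho_i=|B^{\mathsf T}P\hat\xi_i|^2,\qquad u_i=-\rho_iB^{\mathsf T}P\hat\xi_i .$$

> **Protocol 2 (collaborative).** The agent is stabilizable and observable. Let $A+BF$ be Hurwitz and let $Q>0$ solve $AQ+QA^{\mathsf T}-QC^{\mathsf T}CQ+I=0$. With $\tilde\zeta_i=\sum_j\ell_{ij}\hat x_j$, set
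> $$\dot{\hat x}_i=A\hat x_i+Bu_i-\rho_iQC^{\mathsf T}(C\tilde\zeta_i-\zeta_i),\qquad \dot\rho_i=|C\tilde\zeta_i-\zeta_i|^2,\qquad u_i=F\hat x_i .$$

Let $\mathcal S(t)$ be the size of the exchanged signals, so $\mathcal S=|\zeta|$ for Protocol 1 and $\mathcal S=|\zeta|+|\tilde\zeta|$ for Protocol 2. Network stability in [1] means $\mathcal S(t)\to0$, and it implies weak output synchronization.

**Problem 1.** Given the agent, the protocol and the graph, find a positive function $\phi(t)\to0$ such that every solution with positive initial gains satisfies $\mathcal S(t)=O(\phi(t))$. The constant may depend on the solution.

The two protocols can be treated together. Put

- $G=B$, $K=B^{\mathsf T}P$ and $z=(L\otimes I)x$ for Protocol 1;
- $G=QC^{\mathsf T}$, $K=C$ and $z=(L\otimes I)(\hat x-x)$ for Protocol 2.

For Protocol 1, the error $\hat\xi-z$ obeys a stable autonomous linear equation. When this error is zero, and always for Protocol 2, we have
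$$\dot z_i=Az_i-\sum_j\ell_{ij}\rho_jGKz_j,\qquad \dot\rho_i=|Kz_i|^2. \tag{1}$$

**Definition 1.** For $\mu\in\mathbb C$ let $A_\mu=A-\mu GK$. We denote by $\nu(\mu)$ the number of eigenvalues of $A_\mu$ on the imaginary axis, counted with algebraic multiplicity.

The Riccati equations show that $A_\mu$ is Hurwitz for $\operatorname{Re}\mu\ge\frac12$. Moreover, $\nu(\mu)>0$ implies $\det(A_\mu\otimes I+I\otimes A_{\bar\mu})=0$. This determinant is a polynomial in $\operatorname{Re}\mu$ and $\operatorname{Im}\mu$ which is nonzero at $\mu=1$. Hence
$$\{\nu>0\}\ \text{is nowhere dense in }\mathbb C\text{ and has finitely many real points.} \tag{2}$$

## 3. A fixed network without a convergence rate

**Assumption 1.** There is a $\mu$ with $\operatorname{Re}\mu>0$ and $\nu(\mu)=1$.

**Theorem 1.** *Consider Protocol 1 or Protocol 2, and suppose Assumption 1 holds. There are a graph with a directed spanning tree and a closed-loop equilibrium, with zero agent and observer states and positive gains, that have the following property.*

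*For every neighborhood of this equilibrium and every positive function $\phi(t)\to0$, some solution starting in the neighborhood exists for all $t\ge0$, has convergent gains, and satisfies $\mathcal S(t)\to0$, while*
$$\limsup_{t\to\infty}\frac{\mathcal S(t)}{\phi(t)}=\infty,\qquad \limsup_{t\to\infty}\frac{|\rho(\infty)-\rho(t)|}{\phi(t)}=\infty .$$

**Remark 1.** The graph does not depend on $\phi$, so Problem 1 has no solution for it. For Protocol 1, the output errors $y_i-y_j$ have no rate either, since $\zeta$ is a fixed linear function of them. The first upper limit cannot be replaced by a limit, because bounded gains force $\mathcal S\in L_2$.

The proof uses seven lemmas. It is convenient to work with a more flexible system $\Sigma(M,c)$, where $M$ is a real square matrix and $c$ is a positive vector:
$$\dot z=\mathcal A(\rho)z,\qquad \dot\rho=\mathcal Q(z,z).$$
Here
$$\mathcal A(\rho)=I\otimes A-\mathcal B(\rho),\qquad \mathcal B(\rho)=M\operatorname{diag}(\rho)\otimes GK,\qquad \mathcal Q(z,z')_i=c_i(Kz_i)^{\mathsf T}Kz_i' .$$
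The eigenvalues of $\mathcal A(\rho)$ are those of $A_\mu$, with $\mu$ running over the eigenvalues of $M\operatorname{diag}(\rho)$.

Call $M$ *admissible* if there are $\pi_i>0$ with $M_{ii}\pi_i>\sum_{j\ne i}|M_{ij}|\pi_j$ for all $i$. A block triangular matrix with admissible diagonal blocks is admissible, as one sees by rescaling $\pi$ block by block.

**Lemma 1.** *If $M$ is admissible, there is a graph with a directed spanning tree such that every solution of $\Sigma(M,c)$ is, after a fixed positive diagonal scaling, part of a solution of (1) generated by the protocol.*

*Proof.* Put $z_i=d_iz_i'$ and $\rho_i=c_id_i^2\rho_i'$, where $c_id_i^3=\pi_i$. This replaces $c$ by $\mathbf 1$ and $M_{ij}$ by $M_{ij}\pi_j/d_i$. We may therefore assume $c=\pi=\mathbf 1$.

Take a root $0$ and nodes $(i,\pm)$. For $j\ne i$, give $(i,s)$ an incoming edge of weight $|M_{ij}|$, from $(j,s)$ if $M_{ij}<0$ and from $(j,-s)$ if $M_{ij}>0$. Give it also an edge from the root, of weight $M_{ii}-\sum_{j\ne i}|M_{ij}|>0$.

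Then $L(0,a,-a)=(0,Ma,-Ma)$ for all $a$. Thus $(0,z,-z)$ with gains $(1,\rho,\rho)$ solves (1). The initial condition is realized by $X=(0,a,-a)$ with $a=(M^{-1}\otimes I)z(0)$. For Protocol 1, take $x(0)=X$ and zero observer error. For Protocol 2, take $x(0)=0$ and $\hat x(0)=X$. ∎

### 3.1 Building blocks

Let $\Lambda(\mu)$ be the analytic continuation of the imaginary eigenvalue in Assumption 1. It is not constant, because $A_1$ is Hurwitz, so it is an open map. After moving $\mu$ slightly, and conjugating if necessary, we may assume $\Lambda(\mu)=i\omega_0$ with $\omega_0>0$ and $\Lambda'(\mu)\ne0$.

Choose a small open interval $\Omega\subset(0,\infty)$ around $\omega_0$. For $\omega\in\Omega$, the point $\mu(\omega)=\Lambda^{-1}(i\omega)$ has positive real part and satisfies $\nu=1$ and $\Lambda'\ne0$. It is not real, since otherwise $-i\omega$ would be a second imaginary eigenvalue. Let $x_\omega,y_\omega$ be right and left eigenvectors of $A_{\mu(\omega)}$, analytic in $\omega$, with $y_\omega^{\mathsf T}x_\omega=1$. Put $b_\omega=GKx_\omega$. Then
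$$y_\omega^{\mathsf T}b_\omega=-\Lambda'(\mu(\omega))\ne0. \tag{3}$$

Fix $\omega\in\Omega$ and $\mu=\mu(\omega)$. Let $J$ be the cyclic shift of order $l$, and set
$$R=d_0I-d_1J,\qquad d_1=\frac{|\operatorname{Im}\mu|}{\sin(2\pi/l)},\qquad d_0=\operatorname{Re}\mu+d_1\cos(2\pi/l).$$
Then $\mu$ and $\bar\mu$ are simple eigenvalues of $R$. For large $l$ we have $d_0-d_1=\operatorname{Re}\mu-|\operatorname{Im}\mu|\tan(\pi/l)>0$, so $R$ is admissible. By (2), we can perturb its other eigenvalues so that $\nu=0$ at each of them, while $R$ stays real and admissible.

Let $Rv=\mu v$ and $w^{\mathsf T}R=\mu w^{\mathsf T}$, with $v_1=1$ and $w^{\mathsf T}v=1$. The real and imaginary parts of $w$ are independent. Hence there is a real vector $g$ with $\Lambda'(\mu)\,\mu\,w^{\mathsf T}g=(\mu-1)^2$. Define
$$M_j=\begin{pmatrix}R&\varepsilon g(\beta^j)^{\mathsf T}\\ \varepsilon\alpha^je_1^{\mathsf T}&I_3\end{pmatrix}\quad(j=1,2,3),\qquad M_0=\frac12\begin{pmatrix}M_1+M_2&M_1-M_2\\M_1-M_2&M_1+M_2\end{pmatrix},$$
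where
$$\alpha^1=\alpha^3=(2,1,1),\quad \beta^1=-\beta^3=(-\tfrac12,2,-1),\qquad \alpha^2=(1,2,1),\quad\beta^2=(2,-\tfrac12,-1).$$
Fix $\varepsilon>0$ so small that all four matrices are admissible. In $M_1,M_2,M_3$, give the first $l$ nodes a small weight $c_0>0$ and the last three the weight $|\mu-1|^2/(2\varepsilon^4|Kx_\omega|^2)$. In $M_0$, use these weights twice.

Let $\bar\rho(p)=(\mathbf 1,p,p,p)$.

**Lemma 2.** *For $j=1,2,3$ and $p$ near $1$, the only imaginary eigenvalues of $\mathcal A(\bar\rho(p))$ in $\Sigma(M_j,c)$ are the simple eigenvalues $\pm i\omega$. Let $\lambda_j(\rho)$ continue $i\omega$, with a suitably normalized eigenvector $V_j(\rho)$, and put $q_j=2\mathcal Q(V_j,\bar V_j)$ and*
$$\Theta_{jk}(p)=D\lambda_j(\bar\rho(p))\,q_k(\bar\rho(p)).$$
*At $p=1$, up to errors $O(c_0)$,*
$$\Theta_{11}=\Theta_{22}=-3,\qquad\Theta_{12}=\Theta_{21}=6,\qquad\Theta_{33}=3 .$$
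*For small $c_0$, the function $\gamma=-\operatorname{Im}\Theta_{33}/\operatorname{Re}\Theta_{33}$ satisfies $\gamma'(1)\ne0$.*

*Proof.* Since $(\beta^j)^{\mathsf T}\alpha^j=0$, the matrix $M_j\operatorname{diag}\bar\rho(p)$ has characteristic polynomial $\det(sI-R)(s-p)^3$. This proves the first claim. Its right and left eigenvectors for $\mu$ are
$$\tilde v=\Big(v,\ \frac{\varepsilon\alpha^j}{\mu-p}\Big),\qquad \tilde w=\Big(w,\ \frac{\varepsilon p\,(w^{\mathsf T}g)\beta^j}{\mu-p}\Big),\qquad \tilde w^{\mathsf T}\tilde v=1 .$$
Normalize $V_j(\bar\rho(p))=\tilde v\otimes x_\omega$. First-order perturbation gives $\partial\lambda_j/\partial\rho_i=\Lambda'(\mu)\mu\,\tilde w_i\tilde v_i/\rho_i$. With $u=(\mu-1)/(\mu-p)$, this yields
$$\Theta_{jk}(p)=u^2|u|^2\sum_{a=1}^3\alpha^j_a\beta^j_a(\alpha^k_a)^2+c_0\cdot\text{const},$$
where the constant does not depend on $p$. The sums have the stated values. Finally, the derivative of $\arg u^2$ at $p=1$ is $2\operatorname{Im}\frac1{\mu-1}\ne0$. ∎

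Next we reduce each of these three blocks near $(z,\rho)=(0,\mathbf 1)$. We omit the index $j$, and write
$$\sigma=\frac{\operatorname{Re}\lambda}{\operatorname{Im}\lambda},\qquad \bar q=\frac{q}{\operatorname{Im}\lambda}.$$

**Lemma 3.** *There is a locally invariant manifold with coordinates $(\xi,\rho)$, $\xi\in\mathbb C$, on which*
$$z=2\operatorname{Re}(\xi V(\rho))+O(|\xi|^3),\qquad\dot\xi=\lambda(\rho)\xi+O(|\xi|^3). \tag{4}$$
*Write $\xi=\sqrt E\,e^{i\theta}$. After a change of variables $r=\rho+O(E)$, we have*
$$\frac{dE}{d\theta}=2E\big(\sigma(r)+Ef_1\big),\qquad \frac{dr}{d\theta}=E\big(\bar q(r)+\sigma(r)f_2+Ef_3\big), \tag{5}$$
*where $f_1,f_2,f_3$ are $C^1$ functions of $(\theta,E,r)$ that are periodic in $\theta$.*

*Proof.* By Lemma 10, there is a center manifold of arbitrarily high finite smoothness which is invariant under $z\mapsto-z$. It contains the nearby equilibria $(0,\rho)$. Its tangent space at each of them is invariant under the linearization, and is therefore spanned by the $\rho$ directions and the real and imaginary parts of $V(\rho)$.

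Let $\xi$ be the coefficient of $V(\rho)$ in the spectral decomposition of $z$. Oddness in $\xi$ gives (4). It also gives
$$\dot\rho=Eq(\rho)+2\operatorname{Re}\big(\xi^2\mathcal Q(V,V)\big)+O(E^2).$$
In polar coordinates, $\dot\xi/\xi$ and $\dot\rho/E$ are even in the radius. They are thus as smooth in $E\ge0$ as we need. The middle term above has mean zero in $\theta$, so
$$d\rho/d\theta=E\big(\bar q(\rho)+\partial_\theta W(\theta,\rho)+O(E)\big)$$
for a periodic function $W$. The substitution $r=\rho-EW$ gives (5). ∎

### 3.2 An infinite chain of bursts

The *core* is $\Sigma(M_0,c)$, built at $\omega=\omega_0$ with $c_0$ small and fixed. Let $m$ be its number of nodes. If $(z,\rho)$ solves $\Sigma(M_1,c)$, then $(z,z)$ with gains $(\rho,\rho)$ solves the core. If it solves $\Sigma(M_2,c)$, the same holds for $(z,-z)$.

**Lemma 4.** *For every small $\delta>0$ there are gain vectors $r_0,r_1,\dots$ and solutions $(h_k,\varrho_k)$ of the core on $\mathbb R$, with $h_k(0)\ne0$, such that:*

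1. *$(h_k,\varrho_k)$ tends exponentially to $(0,r_k)$ as $t\to-\infty$ and to $(0,r_{k+1})$ as $t\to\infty$;*
2. *the matrices $\mathcal A(r_k)$ are hyperbolic and all have the same number of stable eigenvalues;*
3. *$\sup_t|\varrho_k(t)-\mathbf 1|+\|h_k\|_2^2=O(\delta)$, uniformly in $k$.*

*Proof.* We first construct one burst in block $j\in\{1,2\}$. By Lemma 2, $\kappa=-D\sigma_j(\mathbf 1)\bar q_j(\mathbf 1)$ is positive. Let $|r^--\mathbf 1|\le\delta$ and $s=\sigma_j(r^-)>0$.

There is a unique solution of (5) with $r\to r^-$ and $Ee^{-2s\theta}\to1$ as $\theta\to-\infty$, and it depends continuously on $r^-$. Indeed, the integral equations for $r-r^-$ and $\log E-2s\theta$ define a contraction on a remote left half-line, in an exponentially weighted norm and locally uniformly in $r^-$.

Use $\tau=\int_{-\infty}^\theta E\,d\theta$ as the independent variable. As long as $\tau\le3s/\kappa$, equations (5) give
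$$r=r^-+(\bar q_j(\mathbf 1)+O(\delta))\tau,\qquad \sigma_j(r)=s-(\kappa+O(\delta))\tau,\qquad E=2s\tau-(\kappa+O(\delta))\tau^2 .$$
Since $E$ remains positive, $\tau$ never reaches $3s/\kappa$. The solution therefore exists for all $\theta$, with $E\to0$ and $\tau\to(2/\kappa+O(\delta))s$. It ends at
$$R_j(r^-)=r^-+\big(2\bar q_j(\mathbf 1)/\kappa+O(\delta)\big)s,\qquad\text{where}\quad\sigma_j(R_j(r^-))=-(1+O(\delta))s. \tag{6}$$
The last quantity is negative, so the final approach is exponential, locally uniformly in $r^-$. In particular, $R_j$ is continuous. The squared $L_2$ norm of the burst is $O(s)$.

We now alternate between the two blocks. Let $j'$ be the other index, and suppose $X=\sigma_j(r)$ and $Y=-\sigma_{j'}(r)$ are positive. After the burst, put $X'=\sigma_{j'}(R_j(r))$ and $Y'=-\sigma_j(R_j(r))$. For small $c_0$ and $\delta$, Lemma 2 and (6) give
$$X'=aX-Y,\qquad Y'=bX,\qquad |a-4|\le0.1,\quad|b-1|\le0.1 .$$
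Thus $X'/Y'<0$ when $X/Y=\frac15$, and $X'/Y'>1$ when $X/Y=\frac12$.

Say that an arc of gain vectors *crosses* if $X,Y>0$ and $X/Y\in[\frac15,\frac12]$ on it, with the two extreme values at its ends. A crossing arc has a closed subarc whose image under $R_j$ crosses, with $j$ and $j'$ exchanged. On this subarc, $X'\le Y'/2\le0.55X$.

By Lemma 2, $D\sigma_1(\mathbf 1)$ and $D\sigma_2(\mathbf 1)$ are independent. Hence there are crossing arcs arbitrarily close to $\mathbf 1$. Start with one of them and iterate. The total displacement is bounded by a constant times the initial $X$, so all iterates stay within $\delta$ of $\mathbf 1$. A point in the intersection of the nested subarcs gives an infinite chain.

Embed its bursts in the core as described before the lemma. At equal gains in the two halves, the core matrix $\mathcal A$ is similar to the direct sum of those of the two blocks. At each point of the chain, one critical pair is unstable and the other is stable. This proves item 2. ∎

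For a gain vector $r$ of the core, define
$$\mathcal F_r(z)(t)=\dot z(t)-\mathcal A\Big(r-\int_t^\infty\mathcal Q(z,z)\Big)z(t).$$
This maps $H^1$ to $L_2$, on $\mathbb R$ or on any right half-line. Its nonlinear part is a bounded cubic map on $L_2$. Its value at time $t$ depends only on $z$ restricted to $[t,\infty)$.

We have $\mathcal F_{r_{k+1}}(h_k)=0$, and the derivative at $h_k$ is
$$\mathcal L_ku=\dot u-\mathcal A(\varrho_k)u-2\mathcal B\Big(\int_t^\infty\mathcal Q(h_k,u)\Big)h_k .$$
The last term is a Hilbert–Schmidt operator. By Lemma 9, $\mathcal L_k:H^1(\mathbb R)\to L_2(\mathbb R)$ is Fredholm of index zero. Each element of its kernel gives a solution of the variational equation of the core. Hence the kernel has dimension at most $D=m(n+1)$, and so does the orthogonal complement $\Psi_k$ of the range.

Each $\psi\in\Psi_k$ satisfies $\dot\psi=-\mathcal A(\varrho_k)^{\mathsf T}\psi+O(|h_k(t)|)$. By Lemma 8, it decays exponentially in both time directions. Its transform $\hat\psi(\omega)=\int\psi(t)e^{i\omega t}dt$ is therefore analytic. We write $\hat\psi_j$ for the component at node $j$.

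The next lemma says that finitely many frequencies detect all of these spaces.

**Lemma 5.** *If $\delta$ is small enough, there are $\omega_1,\dots,\omega_D\in\Omega$ such that, for every $k$, the only $\psi\in\Psi_k$ with*
$$b_{\omega_l}^{\mathsf T}\hat\psi_j(\omega_l)=0\qquad(1\le j\le m,\ 1\le l\le D)$$
*is $\psi=0$.*

*Proof.* By item 3 of Lemma 4, $\mathcal L_k$ differs from $\frac d{dt}-\mathcal A(\mathbf 1)$ by an operator of norm $O(\delta)$ on $L_2$. Hence every $\psi\in\Psi_k$ satisfies
$$\|(i\omega I-\mathcal A(\mathbf 1)^{\mathsf T})\hat\psi\|_2\le O(\delta)\|\hat\psi\|_2. \tag{7}$$
For $\omega\ge0$, the matrix in (7) is singular only at $\omega_0$. Its kernel there consists of vectors $w'\otimes y_{\omega_0}$, where $w'$ is a left eigenvector of $M_0$. By (3) and compactness, there is a constant $C_0$ independent of $\delta$ such that
$$|Y|\le C_0\Big(|(i\omega I-\mathcal A(\mathbf 1)^{\mathsf T})Y|+1_\Omega(\omega)\sum_j|b_\omega^{\mathsf T}Y_j|\Big)$$
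for all $\omega\ge0$ and $Y\in\mathbb C^{mn}$.

Suppose that all the functions $b_\omega^{\mathsf T}\hat\psi_j(\omega)$ vanish on $\Omega$. Since $\psi$ is real, the last inequality and (7) give $\|\hat\psi\|_2\le O(\delta)\|\hat\psi\|_2$. For small $\delta$ this forces $\psi=0$. By analyticity, for $\psi\neq0$ these functions cannot all vanish on any subinterval.

Fix $k$ and choose the frequencies one at a time, in arbitrary prescribed subintervals. Each choice can be made to lower the dimension of the subspace of $\Psi_k$ not yet detected, until that subspace is zero. Thus the tuples that work for $k$ are dense in $\Omega^D$. They also form an open set. Baire's theorem gives a tuple that works for all $k$. ∎

From now on, $\delta$, the chain and these frequencies are fixed.

### 3.3 Sources with adjustable phase

A block $\Sigma(M_3,c)$ can be connected to node $j$ of the core by an entry $\mp1$ in the coupling matrix. This adds $\pm\rho_1GKz_1$ to $\dot z_j$, where the index $1$ refers to the first node of the block. The block itself is not affected. A *source* consists of six such blocks, all built at the same frequency, three with each sign.

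**Lemma 6.** *For each $\omega\in\Omega$, the source has a continuous family of convergent solutions on $[0,\infty)$, indexed by $p$ in an open neighborhood of $\mathbf 1\in\mathbb R^3$. For $p=\mathbf 1$, each block converges to $(0,\mathbf 1)$. The total output $g_p$ has the following properties.*

1. *$|g_p(t)|=O((1+t)^{-2})$, uniformly in $p$.*
2. *For every $p^0$ there are a closed disc about $0\in\mathbb C$ and, for all large $T$, continuous maps $a\mapsto p_T(a)$ on that disc, such that*
$$p_T(a)\to p^0,\qquad T^2g_{p_T(a)}(T+s)\to\operatorname{Re}(a\,e^{i\omega s}b_\omega)\qquad(T\to\infty).$$
*The convergence is uniform in $a$ and locally uniform in $s$.*

*Proof.* First consider one block and a scalar $p$ near $1$. Evaluate $D\sigma$ and $\bar q$ at $\bar\rho(p)$. By Lemma 2, $\kappa=D\sigma\,\bar q$ is positive. Substitute
$$E=\frac{1+U}{\kappa\theta^2},\qquad r=\bar\rho(p)+\frac{W-\bar q/\kappa}{\theta}$$
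into (5). We obtain
$$\theta\frac{dU}{d\theta}=2(1+U)\,D\sigma\,W+O(\theta^{-1}),\qquad \theta\frac{dW}{d\theta}=W+\frac{U\bar q}{\kappa}+O(\theta^{-1}).$$
The remainders have Lipschitz constants $O(\theta^{-1})$ in $(U,W)$.

In the variable $\log\theta$, the linear part has eigenvalues $2$, $-1$ and $1$. Fix a large $\theta_0$ and prescribe a zero stable component there. The variation of constants formula, with the unstable part integrated from infinity, is then a contraction on the ball $\sup_{\theta\ge\theta_0}\theta^{1/2}|(U,W)|\le1$. Its fixed point is continuous in $p$. Let $t=0$ correspond to $\theta=\theta_0$.

Since $\dot\theta=\omega+O(\theta^{-1})$, we have $\theta=\omega t+O(\log t)$. Using (4), we find, uniformly in $p$,
$$\rho=\bar\rho(p)-\frac{q}{t\operatorname{Re}\Theta_{33}}+O(t^{-3/2}),\qquad \frac{\dot\xi}{\xi}=i\omega+\frac{-1+i\gamma(p)}{t}+O(t^{-3/2}).$$
Let $t_\omega=2\pi/\omega$. Integration gives
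$$\xi(t)=k_0(p)\,t^{-1+i\gamma(p)}e^{i\omega t}\big(1+O(t^{-1/2})\big),\qquad \frac{\xi(t+t_\omega)}{\xi(t)}-1=\frac{t_\omega(-1+i\gamma(p))}{t}+O(t^{-3/2}),$$
with $k_0$ continuous and nonzero.

Run this solution in one block, and run its advance by $t_\omega$ in a block of the opposite sign. Since $\rho(t+t_\omega)-\rho(t)=O(t^{-2})$, their joint output is
$$t^{-2}\operatorname{Re}\big(k(p)\,t^{i\gamma(p)}e^{i\omega t}b_\omega\big)+O(t^{-5/2}), \tag{8}$$
with $k$ continuous and nonzero. Restrict $p$ to an open interval about $1$ on which $\gamma'\ne0$ and $\sup|k|<2\inf|k|$. Use three such pairs, with parameters $p_1,p_2,p_3$. This proves item 1.

The numbers $|k(p_j^0)|$ are the sides of a nondegenerate triangle. Hence $\vartheta\mapsto\sum_jk(p_j^0)e^{i\vartheta_j}$ has a zero at which it is a submersion. It therefore has a continuous right inverse $\vartheta(a)$ on a disc about $0$. Let $\varphi_j(T)\in[0,2\pi)$ be the residue of $\omega T+\gamma(p_j^0)\log T$ modulo $2\pi$, and define $p_T(a)$ by
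$$\gamma(p_{T,j}(a))=\gamma(p^0_j)+\frac{\vartheta_j(a)-\varphi_j(T)}{\log T}.$$
Item 2 now follows from (8). ∎

> **The network.** To each of the $m$ core nodes, attach $D$ sources with frequencies $\omega_1,\dots,\omega_D$. The resulting coupling matrix is block triangular with admissible diagonal blocks. Apply Lemma 1 to it.

From now on, $p$ denotes the list of all source parameters. The core obeys
$$\dot z=\mathcal A(\rho)z+f_p(t),\qquad\dot\rho=\mathcal Q(z,z), \tag{9}$$
where $f_p$ collects the source outputs. By Lemma 6, the map $p\mapsto f_p\in L_2$ is continuous.

The *data* of a solution are $(p,z(0),\rho(0))$. We say that the data *settle at* $r$ if $z\in H^1(0,\infty)$ and $\rho(t)\to r$.

### 3.4 Adding a burst at an arbitrarily late time

**Lemma 7.** *Suppose some data settle at $r_k$. Then for all large $T$ there are data that settle at $r_{k+1}$. As $T\to\infty$, they converge to the given data, and their solutions satisfy $z(T)\to h_k(0)$.*

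*Proof.* Write $r^-=r_k$ and $r^+=r_{k+1}$, and omit the index $k$ elsewhere. A subscript $T$ on a function of time denotes delay by $T$. Let $p^0$ and $z^0$ belong to the given data, and let $\Pi$ be the stable projection of $\mathcal A(r^-)$.

*Step 1: varying the sources.* Fix a small $\eta>0$, depending only on the core and on $r^\pm$. Choose $t_0\ge1$ with $\|z^0\|_{L_2(t_0,\infty)}\le\eta$, and work on $(t_0,\infty)$.

By Lemma 8 and the implicit function theorem, the problem
$$\mathcal F_{r^-}(z)=f_p,\qquad\Pi z(t_0)=\Pi z^0(t_0)$$
has a solution $z_p\in H^1$ for $p$ near $p^0$. It is continuous in $p$, equals $z^0$ at $p^0$, and satisfies $\|z_p\|_2\le2\eta$. Its gains $\rho_p$ are within $O(\eta^2)$ of $r^-$. Lemma 8 then gives, uniformly in $p$,
$$|z_p(t)|+|\dot z_p(t)|=O(t^{-2}),\qquad|\rho_p(t)-r^-|=O(t^{-3}).$$

*Step 2: gluing up to a finite-dimensional error.* Let $\tilde z=z_p+h_T$. We seek $u\in H^1$ with $\Pi u(t_0)=0$, and $\psi\in\Psi$, such that
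$$\mathcal F_{r^+}(\tilde z+u)=f_p+\psi_T,\qquad\langle u,\varphi_T\rangle=0\quad\text{for all }\varphi\in\ker\mathcal L. \tag{10}$$
The gains associated with $\tilde z$ are
$$\tilde\rho=r^+-\int_t^\infty\mathcal Q(\tilde z,\tilde z)=\varrho_T+\rho_p-r^-+O(T^{-2}).$$
Therefore $\mathcal F_{r^+}(\tilde z)-f_p$ is bounded pointwise by a constant times
$$(|\varrho_T-r^-|+T^{-2})|z_p|+(t^{-3}+T^{-2})|h_T| .$$
Its $L_2$ norm is $O(T^{-3/2})$.

Let $\mathcal D$ be the derivative of (10) at $(u,\psi)=0$. Its first component is
$$\dot u-\mathcal A(\tilde\rho)u-2\mathcal B\Big(\int_t^\infty\mathcal Q(\tilde z,u)\Big)\tilde z-\psi_T. \tag{11}$$
As an operator in $u$, this is a compact perturbation of $\frac d{dt}-\mathcal A(r^+)$. Under the condition $\Pi u(t_0)=0$, the latter has index zero, by item 2 of Lemma 4. Since $\dim\Psi=\dim\ker\mathcal L$, the operator $\mathcal D$ also has index zero.

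We claim that $\mathcal D$ is bounded below, uniformly in $p$ and in large $T$. If not, take a sequence with $T\to\infty$, $\|u\|_{H^1}+\|\psi\|_2=1$ and $\mathcal D(u,\psi)\to0$. Along a subsequence, $\psi$ converges to some $\psi^*$, and $u(T+\cdot)$ converges weakly and locally uniformly to some $u^*\in H^1(\mathbb R)$. In the limit,
$$\mathcal Lu^*=\psi^*,\qquad u^*\perp\ker\mathcal L .$$
Since $\Psi$ is orthogonal to the range of $\mathcal L$, we get $\psi^*=0$ and then $u^*=0$.

In particular, $u(T)\to0$ and $\int|h_T||u|\to0$. Likewise, $|\varrho_T-r^-||u|$ tends to zero in $L_2(t_0,T)$, and $|\varrho_T-r^+||u|$ tends to zero in $L_2(T,\infty)$. The term $|h_T(t)|\int_t^\infty|z_p||u|$ tends to zero in $L_2$ by Step 1. Hence (11) gives
$$\|\dot u-\mathcal A(r^-)u\|_{L_2(t_0,T)}+\|\dot u-\mathcal A(r^+)u\|_{L_2(T,\infty)}\le O(\eta^2)+o(1).$$
Applying Lemma 8 on the two intervals yields $\|u\|_{H^1}\le O(\eta^2)+o(1)$, with a constant independent of $t_0$. For small $\eta$, this contradicts the normalization.

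Thus $\mathcal D^{-1}$ exists and is uniformly bounded. The contraction principle gives a solution of (10), continuous in $p$, with
$$\|u\|_{H^1}+\|\psi\|_2=O(T^{-3/2}).$$

*Step 3: removing the error.* On $(T/2,\infty)$, the function $w=z_p+u$ has $H^1$ norm $O(T^{-3/2})$. Expanding (10) about $h_T$ on this half-line gives
$$\mathcal L_Tw=f_p+\psi_T+O(T^{-3})\quad\text{in }L_2(T/2,\infty),$$
where $\mathcal L_T$ is the translate of $\mathcal L$.

Extend $w$ from this half-line to $\mathbb R$ by reflection. This does not change $\mathcal L_Tw$ on $(T/2,\infty)$. For $\chi\in\Psi$ we have $\langle\mathcal L_Tw,\chi_T\rangle=0$, and $\chi_T$ is exponentially small on $(-\infty,T/2)$. Consequently,
$$\langle\psi,\chi\rangle=-\int_{-T/2}^\infty\chi(s)^{\mathsf T}f_p(T+s)\,ds+O(T^{-3}).$$

Now set $p=p_T(a)$ as in Lemma 6, with one complex number $a_{jl}$ for each source. By dominated convergence, $T^2\psi\to-\mathcal Ma$ uniformly for small $a$. Here the real-linear map $\mathcal M:\mathbb C^{mD}\to\Psi$ is defined by
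$$\langle\mathcal Ma,\chi\rangle=\operatorname{Re}\sum_{j,l}a_{jl}\,b_{\omega_l}^{\mathsf T}\hat\chi_j(\omega_l).$$
By Lemma 5, $\mathcal M$ is onto. Restrict $a$ to a small ball in a real subspace on which $\mathcal M$ is bijective. For large $T$, the continuous map $a\mapsto T^2\psi$ has nonzero Brouwer degree on this ball. It therefore has a zero.

At this zero, $\tilde z+u$ solves (9) on $[t_0,\infty)$, with gains tending to $r^+$. As $T\to\infty$, its parameter and its state at $t_0$ converge to those of the given solution. By continuous dependence, it extends back to $t=0$ and its data converge to the given data. Finally, $z(T)=h(0)+o(1)$. ∎

**Proof of Theorem 1.** Take the network constructed above. As the equilibrium, take the one corresponding under Lemma 1 to zero states, core gains $r_0$ and source gains $\mathbf 1$.

Replacing $\phi(t)$ by $\min\{1,\sup_{s\ge t}\phi(s)\}$, we may assume that $\phi\le1$ is nonincreasing. Put
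$$\phi_1(t)=\phi(t/2)^{1/2}+(1+t)^{-1}.$$

Advance all source solutions by a common large time, which preserves Lemma 6. For $p=\mathbf 1$, the sources then start as close to equilibrium as we wish, and $f_p$ is small in $L_2$. By Lemma 8 and the inverse function theorem, $\mathcal F_{r_0}(z)=f_p$ has a small solution in $H^1(0,\infty)$. We obtain data that settle at $r_0$. Choose a closed ball $U_0$ around them whose initial conditions all lie in the prescribed neighborhood.

Suppose the closed ball $U_k$ is centered at data that settle at $r_k$. By Lemma 7, and since $\phi_1\to0$, its interior contains data that settle at $r_{k+1}$ and for which, at some time $T_k>k$,
$$|z(T_k)|>k\,\phi_1(T_k),\qquad\text{and all core gains at }T_k\text{ are less than }2. \tag{12}$$
Existence up to $T_k$ and the inequalities (12) persist on a closed ball $U_{k+1}\subset U_k$ around these data.

Choose data in $\bigcap_kU_k$. The solution exists for all $t\ge0$, its gains are bounded, and $z$ is not $O(\phi_1)$. Transfer it to the MAS by Lemma 1, and write (1) as
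$$\dot z_i=A_1z_i+GKz_i-\sum_j\ell_{ij}\rho_jGKz_j. \tag{13}$$
Here $A_1=A-GK$ is Hurwitz, and bounded gains mean $Kz_j\in L_2$. Hence $z\to0$. For Protocol 1, we have $\zeta_i=Cz_i$. For Protocol 2, $\hat x$ is the state of a stable system driven by the $\rho_iGKz_i$, and $\zeta_i=C\tilde\zeta_i-Cz_i$. In both cases $\mathcal S\to0$.

Suppose $|\rho(\infty)-\rho(t)|=O(\phi)$. Then $\int_t^\infty|Kz_j|^2=O(\phi(t))$ for all $j$. Applying (13) on $[t/2,t]$ gives $z=O(\phi_1)$, a contradiction.

Suppose instead that $\mathcal S=O(\phi)$. For Protocol 1, $z=\hat\xi$ is the output of a stable filter driven by $\zeta$. For Protocol 2, we have $Kz_j=C\tilde\zeta_j-\zeta_j$, and (13) applies. Either way $z=O(\phi_1)$, which is again a contradiction. ∎

## 4. The complementary case

**Assumption 2.** We have $\nu(\mu)=0$ whenever $\operatorname{Re}\mu>0$.

**Remark 2.** Since $A_1$ is Hurwitz, this says that $A_\mu$ is Hurwitz throughout the open right half plane. Any constant positive gains then work on every graph, so adaptation is not needed.

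**Theorem 2.** *Consider Protocol 1 or Protocol 2 under Assumption 2, on any graph. Along every solution with bounded gains and positive initial gains, $\mathcal S(t)$ and $\rho(\infty)-\rho(t)$ tend to zero exponentially. The rate may depend on the solution.*

Boundedness of the gains along all solutions is part of the results of [1].

*Proof.* The matrix $L\operatorname{diag}\rho(\infty)$ is similar to the Laplacian $\operatorname{diag}(\rho(\infty))L$. Its restriction to $\operatorname{Im}L$ therefore has all its eigenvalues in the open right half plane. Now $z$ lies in $\operatorname{Im}L\otimes\mathbb R^n$. By Remark 2, the coefficient matrix of (1) on this space converges to a Hurwitz matrix.

For Protocol 1, a nonzero observer error only adds an exponentially decaying input. Thus $z$ decays exponentially, and so do $\dot\rho$, the observer states and $\mathcal S$. ∎

The function $\nu$ depends only on the pair that enters the Riccati equation. This is $(A,B)$ for Protocol 1 and $(A^{\mathsf T},C^{\mathsf T})$ for Protocol 2. The words "almost every agent" refer to Lebesgue measure on these pairs.

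**Theorem 3.** *In each dimension, almost every stabilizable pair satisfies exactly one of Assumptions 1 and 2. Almost every such pair for which $A$ has an eigenvalue with positive real part satisfies Assumption 1.*

*Proof.* The two assumptions exclude each other. If $A$ has an eigenvalue with positive real part, then $A_\mu$ has an imaginary eigenvalue for some $\mu\in(0,1)$, so Assumption 2 fails.

Whenever Assumption 2 fails, $\nu>0$ at infinitely many points of the right half plane. This follows from the open mapping theorem, applied to the Puiseux series of the imaginary eigenvalue. It therefore suffices to show that $\{\nu\ge2\}$ is finite for almost every pair. We may assume $n\ge2$, and by transposition we need only consider $(A,B)$.

Put $\bar A=P^{1/2}AP^{-1/2}$ and $\bar B=P^{1/2}B$. Then $A_\mu$ is similar to $\bar A-\mu\bar B\bar B^{\mathsf T}$. Also $P^{-1}=\bar B\bar B^{\mathsf T}-\bar A-\bar A^{\mathsf T}$, so $(A,B)$ is a smooth function of $(\bar A,\bar B)$. It is thus enough to consider almost every $(\bar A,\bar B)$.

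Let $\lambda_1(\mu),\dots,\lambda_n(\mu)$ now denote the eigenvalues of this pencil, and define the polynomial
$$\Delta_\mu(s)=\prod_{j\ne k}\big(s-\lambda_j(\mu)+\lambda_k(\mu)\big).$$
Outside a proper algebraic set of pairs, $\Delta_0$ and $\Delta_1$ are coprime. To see that the set is proper, take $\bar A=\operatorname{diag}(1,\dots,n)$ and let $\bar B$ be a small multiple of a matrix whose rows have distinct norms. The roots of $\Delta_0$ are then integers, and those of $\Delta_1$ are not.

Fix a pair for which they are coprime. Consider the semialgebraic set of $\mu$ at which two eigenvalues have the same real part. If it had an interior point, some difference $\lambda_j-\lambda_k$ would equal a constant $s_0$ on a disc. Then $\Delta_\mu(s_0)=0$ for all $\mu$, which contradicts coprimality.

Hence the set of $(\mu,t)$ such that two eigenvalues have real part $-t$ has dimension at most one. Its fiber over $t$ is finite for all but finitely many $t$. So only finitely many of the pairs $(\bar A+tI,\bar B)$ are exceptional, and Fubini's theorem completes the proof. ∎

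**Remark 3.** The exceptional set is invariant under orthogonal changes of state coordinates. Theorem 3 therefore also holds within the family $B=\binom0{B_2}$ used in Protocol 1.

## 5. Examples

### 5.1 First-order agents

For $\dot x_i=ax_i+u_i$ and $y_i=x_i$, both protocols have $A_\mu=a-\mu(a+\sqrt{a^2+1})$. Theorem 2 applies if $a\le0$, and Theorem 1 applies if $a>0$.

In the next two examples, $G$ is a single column. Put $H(s)=K(sI-A)^{-1}G$. For $\mu\ne0$, the imaginary eigenvalues of $A_\mu$ are the imaginary solutions of $H(s)=-1/\mu$, with the same multiplicities.

### 5.2 Non-collaborative protocol

The neutrally stable agent in [1, Section 5.2] has
$$A=\begin{pmatrix}0&1&1\\-1&0&1\\0&0&0\end{pmatrix},\qquad G=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad K=(k_1,k_2,k_3)\approx(0.7321,\,1.2100,\,2.2100).$$
Here
$$H(i\omega)=\frac{k_1+k_2}{1-\omega^2}-\frac i\omega\Big(k_3+\frac{k_1-k_2}{1-\omega^2}\Big).$$
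At $\omega=2$, the real part is negative and has a nonzero derivative, and the imaginary part is nonzero. The real part determines $|\omega|$, and the imaginary part is odd. Hence $\mu=-1/H(2i)$ has positive real part and $\nu(\mu)=1$. Theorem 1 applies, although this agent is not exponentially unstable.

### 5.3 Collaborative protocol

For the triple integrator in [1, Section 5.3],
$$H(s)=\frac{1+\sqrt2}{s}+\frac{1+\sqrt2}{s^2}+\frac1{s^3}.$$
We have $\operatorname{Re}H(i\omega)=-(1+\sqrt2)/\omega^2$ and $\operatorname{Im}H(i)=-\sqrt2$. The same argument verifies Assumption 1 at $\mu=-1/H(i)$.

## 6. Conclusion

For almost every agent, the protocols of [1] behave in one of two ways from positive initial gains. Either constant gains suffice and convergence is exponential on every network, or there is one finite network on which asymptotic convergence cannot be improved to any rate.

This is a worst-case statement about these two protocols. The networks and initial conditions are specially constructed, and we make no claim about typical ones. The null set of agents that satisfy neither assumption remains open.

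## Appendix

The following results are standard. For Lemma 8 see [12], for Lemma 9 see [13, 14], and for Lemma 10 see [15, 16].

**Lemma 8.** *Let $H$ be a hyperbolic matrix with stable projection $\Pi$. Then $u\mapsto(\dot u-Hu,\Pi u(a))$ is an isomorphism from $H^1(a,\infty)$ onto $L_2(a,\infty)\times\operatorname{Im}\Pi$. There is a constant $C_H$, independent of $a<b\le\infty$, such that*
$$\|u\|_{H^1(a,b)}\le C_H\big(\|\dot u-Hu\|_{L_2(a,b)}+|\Pi u(a)|+|(I-\Pi)u(b)|\big),$$
*where the last term is omitted if $b=\infty$.*

*Moreover, if $\sup_{t\ge a}|H(t)-H|$ is small enough and $f$ is bounded, then every bounded solution of $\dot u=H(t)u+f$ satisfies*
$$|u(t)|\le C_H\Big(e^{-\epsilon(t-a)}|u(a)|+\int_a^\infty e^{-\epsilon|t-s|}|f(s)|\,ds\Big),$$
*where $\epsilon>0$ depends only on $H$.*

**Lemma 9.** *Let $H(t)$ be continuous with hyperbolic limits $H_\pm$ at $\pm\infty$. Then $\frac d{dt}-H(t):H^1(\mathbb R)\to L_2(\mathbb R)$ is Fredholm. Its index is the number of stable eigenvalues of $H_+$ minus that of $H_-$.*

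**Lemma 10.** *For every finite $k$, an equilibrium of a smooth vector field has a local center manifold of class $C^k$, which contains all nearby equilibria. If the field commutes with a linear involution that fixes the equilibrium, the manifold can be chosen invariant under it. Also, a $C^{2k}$ function that is even in a real variable is a $C^k$ function of the square of that variable and of the remaining variables.*
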